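# Minimax Estimation of Divergences from Separately Held Samples: The Sample Size Enlargement Is the Logarithm of the Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a large alphabet, optimal divergence estimators with $n$ samples perform like the plug-in estimator with $n\ln n$ samples. We ask how much of this enlargement survives when the two samples belong to two parties who may exchange only $B$ bits. The answer is $n\ln B$. We determine the minimax risk within constant factors for the KL divergence under a likelihood ratio bound, and for the Hellinger, total variation, Jensen–Shannon and Le Cam divergences. We also find the exact condition for consistent estimation of every bounded $f$-divergence. In particular, using $k$ times fewer samples than there are symbols costs $e^{\Theta(k)}$ bits. For $D(P\|Q)$ the two samples behave differently: the enlargement of the sample from $P$ is free, while that of the sample from $Q$ is not. The upper bounds use one message per party, and the lower bounds allow unlimited interaction. The lower bounds rest on priors whose Poisson mixtures have a likelihood ratio close to one at every count.

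**Index Terms:** Divergence estimation, communication complexity, effective sample size enlargement, deconvolution, minimax lower bound.

## I. INTRODUCTION

Alice holds $m$ samples from $P=(p_1,\dots,p_S)$ and Bob holds $n$ samples from $Q=(q_1,\dots,q_S)$, all independent. They wish to estimate a divergence $F(P,Q)$. A *$B$-bit protocol* may use public and private randomness and any number of rounds, and it exchanges at most $B$ bits on every input. Its output $\hat F$ is a function of the transcript and the public randomness. The minimax risk over a class $\mathcal U$ is

$$R_B(F;\mathcal U)\triangleq\inf_{B\text{-bit protocols}}\ \sup_{(P,Q)\in\mathcal U}\mathbb E\big(\hat F-F(P,Q)\big)^2 .$$

It is nonincreasing in $m$, $n$ and $B$. Let $\mathcal M_S$ be the set of distributions on $[S]=\{1,\dots,S\}$. For the KL divergence $D(P\|Q)=\sum_ip_i\ln(p_i/q_i)$ we use the class of [1],

$$\mathcal U_{S,u}=\{(P,Q)\in\mathcal M_S^2:\ p_i\le uq_i\ \text{for all } i\}.$$

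*Notations:* $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants may depend on those implicit in the hypotheses and on the fixed exponent $\gamma$ below, and $S$ is assumed to exceed such a constant. We write $a\gg b$ for $a/b\to\infty$, and $\wedge,\vee$ for minimum and maximum. Throughout, $N=m\wedge n$, $H$ is the entropy, and $\hat\psi(\omega)=\int\psi(t)e^{-i\omega t}dt$.

### A. Background and main results

Han, Jiao and Weissman [1] and Bu, Zou, Liang and Veeravalli [2] showed that, with both samples in one place, the minimax risk for the KL divergence is of order

$$\Big(\frac S{m\ln S}+\frac{Su}{n\ln S}\Big)^2+\frac{(\ln u)^2}m+\frac un .$$

The plug-in estimator lacks the two factors $\ln S$. This *effective sample size enlargement* also holds for the Hellinger distance [1], the entropy [3]–[5] and the total variation distance [3], [6].

Communication has mostly been studied when each party knows its distribution. Several divergences can then be sketched with a number of bits independent of $S$ [7], [8]; see [9] for impossibility results and [10] for bilinear functionals. Applied to empirical distributions, these sketches inherit the bias of the plug-in estimator.

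The closest work with samples is by Andoni, Malkin and Nosatzki [11]. They showed that *testing* $P=Q$ against a constant distance costs $\tilde\Theta(S^2/N^2)$ bits. See also [12] for testing, and [13] for estimating a correlation from paired samples. To our knowledge, the communication cost of the enlargement has not been considered.

**Theorem 1.** *Fix $\gamma\in(0,1)$. For $\ln u\le B\le S^\gamma$, $m\gtrsim S/\ln S$, $n\gtrsim Su/\ln B$, $u\ge(\ln S)^2$ and $\ln S\gtrsim\ln(m\vee n)$,*

$$R_B(D;\mathcal U_{S,u})\asymp\Big(\frac S{m\ln S}+\frac{Su}{n\ln B}\Big)^2+\frac{(\ln u)^3}B. \tag{1}$$

The conditions on $u$ and $\ln(m\vee n)$ are those of [1]. The terms $(\ln u)^2/m$ and $u/n$ are absent because they are $O(1/B)$ here. By monotonicity we obtain the following.

**Corollary 1.** *Let $2\le B\le S^\gamma$, $u\ge(\ln S)^2$ and $\ln S\gtrsim\ln(m\vee n\vee u)$. Then $R_B(D;\mathcal U_{S,u})\to0$ if and only if $m\gg S/\ln S$, $n\gg Su/\ln B$ and $B\gg(\ln u)^3$.*

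Next let $f$ be convex and not affine, with $f(1)=0$. The divergence $D_f=\sum_iq_if(p_i/q_i)$ is *bounded* if $f(0^+)+f'(\infty)<\infty$, and we scale this sum to one. Then

$$D_f(P\|Q)=1-\sum_iA(p_i,q_i),\qquad A(p,q)\triangleq f(0^+)q+f'(\infty)p-qf(p/q).$$

The function $A$ is continuous, concave, homogeneous of degree one and nondecreasing in each variable. It vanishes on both axes, and $A(1,1)=1$. Four standard cases are:

| Divergence | $A(p,q)$ |
|---|---|
| Squared Hellinger $H^2$ | $\sqrt{pq}$ |
| Total variation $\mathrm{TV}$ | $p\wedge q$ |
| Jensen–Shannon $\mathrm{JS}$ | $[(p+q)\ln(p+q)-p\ln p-q\ln q]/(2\ln2)$ |
| Le Cam $\mathrm{LC}$ | $2pq/(p+q)$ |

**Theorem 2.** *There is a universal $c_0\in(0,1)$ such that, for $2\le B\le c_0S$ and $N\gtrsim S/\ln B$,*

$$R_B(F;\mathcal M_S^2)\asymp\begin{cases}\dfrac S{N\ln B}+\dfrac1B, & F=H^2,\ \mathrm{TV},\\[2ex] \Big(\dfrac S{N\ln B}\Big)^2+\dfrac1B, & F=\mathrm{JS},\ \mathrm{LC}.\end{cases}$$

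*These rates are attained by two simultaneous messages.*

**Theorem 3.** *Fix a bounded $f$-divergence, and let $2\le B\le c_0S$. Then $R_B(D_f;\mathcal M_S^2)\to0$ if and only if $B\to\infty$ and $N\gg S/\ln B$.*

**Corollary 2.** *There is a universal $c>0$ with the following property. Let $\epsilon\le c$ and $m=n=S/k$, where $1\le k\le c\epsilon^2\ln S$. The number of bits necessary and sufficient to estimate $H^2$ or $\mathrm{TV}$ with root mean squared error $\epsilon$ is $\exp(\Theta(k/\epsilon^2))$.*

Thus, with $N\asymp S/\ln S$ samples, estimation to a small constant accuracy needs $S^{\Omega(1)}$ bits, whereas testing equality needs only $\mathrm{polylog}(S)$ bits [11]. Conversely, any fixed power of $S$ bits recovers the bias rate of the unconstrained estimators. The lower bounds also apply, with $B=2rs$, to algorithms that read one sample after the other in $r$ passes with $s$ bits of memory.

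### B. Deconvolution and sketching: the general recipe

**Question 1.** *Why does bias reduction cost bits?*

A Poisson count can be converted exactly into a Gaussian observation of the square root of its mean, up to sign. A deconvolution kernel [14] then imitates the bias of a sample $K$ times larger, at the price of multiplying the fluctuations by $e^{O(K)}$. Related devices appear in [15]–[17].

In the unconstrained problem these fluctuations average out over $S$ symbols, which permits $K\asymp\ln S$. A protocol averages them over at most $B$ random measurements, which permits $K\asymp\ln B$. Our measurements are random hyperplanes [18] for bounded divergences and correlated samples [19], [20] for the KL divergence.

**Question 2.** *Why can no protocol do better?*

We let Alice hold a random subset of the alphabet, and draw Bob's probabilities from one prior inside the subset and from another outside it. Exchanging the priors changes the divergence but leaves the law of each party's data unchanged.

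Moment matching, as in [1], [5], would make the two Poisson mixtures $\delta$-close in total variation. This is not enough here. If a fraction $\delta$ of the counts reveals its prior, Bob can point to one such symbol with about $\ln(1/\delta)$ bits. We therefore construct priors for which *no* count is informative (Lemma 5).

Section II gives the Gaussian reduction. Sections III and IV prove the upper and lower bounds of Theorem 1. Section V proves Theorems 2 and 3, and Section VI concludes. Cited results are stated in Appendix A, and the remaining lemmas are proved in Appendix B.

## II. REDUCTION TO A GAUSSIAN MODEL

Bob draws $n'\sim\mathsf{Poi}(n/2)$ and keeps his first $n'$ samples, using default data if $n'>n$. This event has probability at most $e^{-n/6}\lesssim1/S$. It adds $O(1/S)$ times the squared range of the divergence to the risk, which is negligible in all our upper bounds. We may therefore assume that he has independent counts $Y_i\sim\mathsf{Poi}(nq_i/2)$.

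He next draws $Z_i\ge0$ such that $Z_i^2$ is chi-squared with $1+2Y_i$ degrees of freedom. By the Poisson mixture representation of the noncentral chi-squared law, $Z_i$ is distributed as $|\sqrt{nq_i}+\varepsilon_i|$, with independent $\varepsilon_i\sim\mathcal N(0,1)$. We only use even functions of $Z_i$, so in the analysis we take

$$Z_i=\sqrt{nq_i}+\varepsilon_i .$$

Fix a function $w$ such that $\hat w$ is real, even, smooth, supported in $[-1,1]$, and equal to one near zero. Then $\int w=1$ and all higher moments of $w$ vanish. Set

$$K=1\vee\tfrac1{10}\ln B,\qquad \hat\kappa(\omega)=\hat w(\omega/\sqrt K)\,e^{\omega^2/2},\qquad \Lambda=\int(1+s^4)|\kappa(s)|\,ds .$$

**Lemma 1.** *The kernel $\kappa$ is real and even, $\int\kappa=1$, and $\Lambda\lesssim B^{1/10}$. If $F$ is continuous, grows at most linearly and takes values in a separable Hilbert space, then for $\varepsilon\sim\mathcal N(0,1)$,*

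$$\mathbb E(\kappa*F)(\theta+\varepsilon)=\int w(s)F(\theta+s/\sqrt K)\,ds .$$

## III. CONSTRUCTION OF THE OPTIMAL PROTOCOL

We assume the hypotheses of Theorem 1, which imply $\ln u\lesssim\ln S$. We may also assume $B\ge C\ln u$ for a large constant $C$. Otherwise the output $0$ already has risk at most $(\ln u)^2\lesssim(\ln u)^3/B$.

### A. Protocol construction

Write $D(P\|Q)=-H(P)-\sum_ip_i\ln q_i$. Alice computes her empirical distribution $\hat P=(\hat p_i)$ and the optimal entropy estimate $\hat H\in[0,\ln S]$ of Lemma 10. This step is local, which is why her logarithm remains $\ln S$. Bob computes

$$\ell_i=\int\kappa(s)\ln\frac{(Z_i+s)^2+1/K}n\,ds,\qquad \bar q_i=\frac{1+Z_i^2}n .$$

The number $\ell_i$ estimates $\ln q_i$, and the weights $\bar q_i$ serve for decoding.

**Protocol Construction 1.** Let $d=\lfloor B/4\rfloor$ and $t=\lfloor c_1B/\ln u\rfloor$, where $c_1$ is a small constant. The public randomness consists of independent standard exponential variables $E_v$, $v\in[S]^t$, and an independent, uniformly random hash function $[S]^t\to\{0,1\}^{2d}$.

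1. Alice finds the minimizer $I=(I_1,\dots,I_t)$ of $E_v/\prod_j\hat p_{v_j}$. She sends its hash value and, to precision $1/B$, the number
$$r=\frac1t\sum_j\ln\hat p_{I_j}+H(\hat P)-\hat H .$$
2. Bob searches the list $\mathcal L=\{v:E_v\le e^{d/2}\prod_j\bar q_{v_j}\}$ for that hash value. If there is not exactly one match, he announces $0$.
3. If $v$ is the unique match, he clips $r-\frac1t\sum_j\ell_{v_j}$ to $[0,\ln u]$, rounds it down to a multiple of $1/B$, and announces it.

Since $|r|\lesssim\ln S$, the cost is $2d+O(\ln B+\ln\ln S)$ bits. This is at most $B$ because $\ln\ln S\le\ln u\le B/C$.

### B. Protocol analysis

Given the data, $I_1,\dots,I_t$ are i.i.d. from $\hat P$, and the minimum $E^*=E_I/\prod_j\hat p_{I_j}$ is standard exponential. Put

$$\Delta_i=\ell_i-\ln\bar q_i,\qquad G=\frac1t\sum_j\ln\frac{\hat p_{I_j}}{\bar q_{I_j}},\qquad J=\frac1t\sum_j\Delta_{I_j},\qquad \eta=\frac{Su}{nK}.$$

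If Bob recovers $I$, the estimate before clipping and rounding is $D^*=G-J+H(\hat P)-\hat H$.

**Lemma 2.** *For $q_i>0$,*

$$|\mathbb E\ell_i-\ln q_i|\lesssim\frac1{nKq_i},\quad \mathbb E\frac1{\bar q_i}\lesssim\frac1{q_i},\quad \mathrm{Var}(\ln\bar q_i)\lesssim\frac1{nq_i},\quad \mathbb E\Delta_i^2\lesssim\frac{K^2\Lambda^2}{nq_i}.$$

**Lemma 3.** *We have $|\mathbb EG|\lesssim\ln u$, and*

$$\mathrm{Var}(H(\hat P))\lesssim\frac1B,\qquad\mathrm{Var}(G)\lesssim\frac{(\ln u)^2}t,\qquad \mathrm{Var}(J)\lesssim\eta^2+\frac{(\ln u)^2}B .$$

*1) Estimation error.* The mean of $G-J+H(\hat P)$ is $-\sum_ip_i\mathbb E\ell_i$. By Lemma 2 and $p_i\le uq_i$, it differs from $-\sum_ip_i\ln q_i$ by $O(\eta)$. Lemmas 3 and 10, together with $(\ln S)^2/m\lesssim1/B$, give

$$\mathbb E\big(D^*-D(P\|Q)\big)^2\lesssim\Big(\frac S{m\ln S}\Big)^2+\eta^2+\frac{(\ln u)^2}t. \tag{2}$$

*2) Decoding error.* Choose $c_1$ so small that $d/(8t)\ge|\mathbb EG|\vee\ln u$. The tuple $I$ lies in $\mathcal L$ exactly when $\ln E^*+tG\le d/2$. By Chebyshev's inequality,

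$$\mathbb P(I\notin\mathcal L)\le\mathbb P(\ln E^*>d/4)+\mathbb P\Big(G>\frac d{4t}\Big)\le e^{-d/4}+\frac{\mathrm{Var}(G)}{(\ln u)^2}\lesssim\frac1t .$$

The sum $\bar\sigma=\sum_i\bar q_i$ has mean $1+2S/n\le2$ and variance $4/n+2S/n^2$, so $\mathbb P(\bar\sigma>e)\lesssim1/n$. When $\bar\sigma\le e$, the conditional expectation of $|\mathcal L|$ is at most $e^{d/2+t}\le2^d$. A false match then has probability at most $2^{-d}$.

Decoding thus fails with probability $O(1/t)$, which contributes $O((\ln u)^2/t)$ to the risk. Rounding contributes $O(B^{-2})$. Since $t\asymp B/\ln u$ and $K\asymp\ln B$, (2) yields the upper bound in (1).

## IV. MINIMAX LOWER BOUND

The term $(S/(m\ln S))^2$ is a lower bound even without a communication constraint (Lemma 11). We treat the other two terms separately.

### A. Minimax lower bound for the "variance"

**Lemma 4.** *There is a universal integer $C_0$ with the following property. Let $k\le B$ be odd and $t=\lceil C_0B/k\rceil$. Suppose that Alice holds $x_1,\dots,x_t\in\{\pm1\}^k$ and Bob holds $y_1,\dots,y_t\in\{\pm1\}^k$. Every $B$-bit protocol for estimating $\alpha=\frac1t\#\{j:\langle x_j,y_j\rangle<0\}$ has worst-case mean squared error $\gtrsim k/B$.*

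Let $k$ be the largest odd integer with $2^k\le\sqrt u\wedge S^{(1-\gamma)/2}$. Then $3\le k\le B$, $k\asymp\ln u$ and $t2^k\le S$. On the alphabet $[t]\times\{\pm1\}^k$ define

$$p_{j,v}=\frac{\mathbb 1(v=x_j)}t,\qquad q_{j,v}=\frac2{t2^k}\times\begin{cases}1-2^{-k},&\langle v,y_j\rangle>0,\\2^{-k},&\langle v,y_j\rangle<0.\end{cases}$$

These are distributions with likelihood ratio at most $4^k/2\le u$, and each party can sample from its own. Moreover,

$$D(P\|Q)=\ln\frac{4^k}{2(2^k-1)}+\alpha\ln(2^k-1).$$

Hence, for all sample sizes, Lemma 4 gives

$$R_B(D;\mathcal U_{S,u})\gtrsim k^3/B\asymp(\ln u)^3/B. \tag{3}$$

### B. Minimax lower bound for the "squared bias"

Call a real Schwartz function $\psi$ *band-pass* if $\int|\psi|=1$ and $\hat\psi$ has compact support disjoint from $[-1,1]$. All moments of such a function vanish.

**Lemma 5.** *Let $\psi$ be band-pass, $M\ge1$, $a\in[0,1]$ and $\theta\ge0$. Put $\lambda(t)=(a+(\theta+t)^2)/M$. There are probability measures $\nu_\pm$ on $[a/M,\infty)$, and a constant $C_\psi\ge1$ depending only on $\psi$, such that:*

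1. *$\nu_+-\nu_-$ is the image of $\psi(t)\,dt$ under $\lambda$;*
2. *the second moments of $\nu_\pm$ are at most $(C_\psi(1+\theta^2)/M)^2$;*
3. *the mixtures $\mu_\pm=\int\mathsf{Poi}(\lambda)\,\nu_\pm(d\lambda)$ satisfy*
$$|\mu_+(x)-\mu_-(x)|\le C_\psi e^{-M/16}\big(\mu_+(x)+\mu_-(x)\big)\quad\text{for every }x=0,1,2,\dots$$

The next lemma turns this pointwise bound into a communication bound. Its proof adapts Razborov's polynomial argument [21]. Sharper bounds for binary and Gaussian pairs are given in [13].

**Lemma 6.** *Let $\mu_\pm$ be distributions on a countable set with $|\mu_+-\mu_-|\le\delta(\mu_++\mu_-)$ pointwise. Under hypothesis $h\in\{\pm1\}$, let $(\xi_i,Y_i)$ be any finite number of i.i.d. pairs, where $\xi_i$ is a uniform sign and $Y_i\sim\mu_{h\xi_i}$. If Alice holds $\xi$ and Bob holds $Y$, then every $B$-bit protocol with output $T\in[0,1]$ satisfies $|\mathbb E_+T-\mathbb E_-T|\le12B\delta$.*

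Together, these lemmas give the two fuzzy hypotheses used for all our divergences.

**Lemma 7.** *Let $\psi,a,\theta$ be as in Lemma 5, and put $\tau=1/(128\,n\ln B)$. Assume that $S\tau(1+\theta^2)\le1/(2C_\psi)$. There are two joint laws $\mathbb P_\pm$ of a uniform $\xi\in\{\pm1\}^{S-1}$ and a vector $\tilde Q\in[0,\infty)^S$, with total mass $\sigma$, such that:*

1. *$\tilde q_i\ge a\tau$ for $i<S$, $\tilde q_S\ge1/2$ is the same constant under both laws, and $\mathbb E_\pm(\sigma-1)^2\le1/(4S)$;*
2. *for $i<S$ and integrable $F$,*
$$(\mathbb E_+-\mathbb E_-)\big[\mathbb 1(\xi_i=1)F(\tilde q_i)\big]=\frac12\int F\big(\tau(a+(\theta+t)^2)\big)\psi(t)\,dt;$$
3. *if $P$ is a function of $\xi$ and $Q=\tilde Q/\sigma$, then for any $m$, every $B$-bit protocol with output $T\in[0,1]$ satisfies*
$$|\mathbb E_+T-\mathbb E_-T|\le12C_\psi/B+2e^{-n/4}.$$

**Lemma 8.** *If $F:\mathbb R\to\mathbb R$ is continuous, has polynomial growth and is not a polynomial, then $\int F(t/s)\psi(t)\,dt\ne0$ for some band-pass $\psi$ and some $s\in(0,1]$.*

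Apply Lemma 8 to $\ln(1+t^2)$ and set $a=s^2$, so that $\int\ln(a+t^2)\psi(t)\,dt\neq0$. After increasing $n$ by a constant factor, we may assume that $Su\tau\le1/(2C_\psi)$. Use Lemma 7 with $\theta=0$, and let

$$p_i=p_*\mathbb 1(\xi_i=1)\quad(i<S),\qquad p_S=1-\sum_{i<S}p_i, \tag{4}$$

with $p_*=au\tau/2$. Then $p_i\le u\tilde q_i/2$ for all $i$. Hence $(P,Q)\in\mathcal U_{S,u}$ unless $\sigma>2$, an event of probability at most $1/(4S)$. In all cases $0\le D(P\|Q)\le\ln u+|\ln\sigma|$.

Define $\tilde D=\sum_ip_i\ln(p_i/\tilde q_i)=D(P\|Q)-\ln\sigma$. By part 2 of Lemma 7,

$$|\mathbb E_+\tilde D-\mathbb E_-\tilde D|=\frac{(S-1)p_*}2\Big|\int\ln(a+t^2)\psi(t)\,dt\Big|\asymp\frac{Su}{n\ln B}.$$

Let $\hat D\in[0,\ln u]$ be the output of a protocol with maximum risk $R$. Since $\mathbb E_\pm|\ln\sigma|\le2\mathbb E_\pm|\sigma-1|\le S^{-1/2}$,

$$\mathbb E_\pm|\hat D-\tilde D|\le\sqrt R+\frac2{\sqrt S}+\frac{\ln u}{4S}.$$

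Part 3 gives $|\mathbb E_+\hat D-\mathbb E_-\hat D|\lesssim(\ln u)/B$. Combining these bounds with (3), we obtain

$$\frac{Su}{n\ln B}\lesssim\sqrt R+\frac{\ln u}{\sqrt B}\lesssim\sqrt R .$$

This proves Theorem 1.

## V. OPTIMAL PROTOCOLS FOR BOUNDED DIVERGENCES

### A. Proof of upper bounds

Write $g(x,y)=A(x^2,y^2)$.

**Definition 1.** The function $A$ is *$L$-admissible* if both of the following hold.

1. We have $g(x,y)=\langle\phi_1(x),\phi_2(y)\rangle$ in a separable Hilbert space, where $\phi_j(0)=0$ and $\|\phi_j(x)-\phi_j(x')\|^2\le L|x^2-x'^2|$.
2. For all $z,z'\in\mathbb R^2$, $|g(z)-g(z')|\le L(|z|+|z'|)|z-z'|$.

Our four examples are admissible with an absolute constant $L$. They have the standard factorizations (cf. [8]) $\sqrt p\cdot\sqrt q$ and

$$\int_0^\infty\mathbb 1(s\le p)\mathbb 1(s\le q)\,ds,\qquad \int_0^\infty\frac{(1-e^{-sp})(1-e^{-sq})}{2s^2\ln2}\,ds,\qquad 2\int_0^\infty pe^{-sp}qe^{-sq}\,ds .$$

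In each case the squared distance between the features of $p$ and $q$ is $p+q-2A(p,q)\le|p-q|$. The second condition follows by differentiation, using $\ln(1+s^2)\le|s|$ for JS.

**Protocol Construction 2.** Both parties carry out the reduction of Section II. Bob forms $\mathbf b=(b_1,\dots,b_S)$, where

$$b_i=\int\kappa(s)\,\phi_2\big((Z_i+s)/\sqrt n\big)\,ds .$$

Alice forms $\mathbf a$ in the same way from her data, $\phi_1$ and $m$. Each party sends the signs of $d=\lfloor B/4\rfloor$ public standard Gaussian projections of its vector. Each also sends the norm of its vector, truncated at $B$ and rounded down to a multiple of $1/B$.

Let $\hat\vartheta$ be $\pi$ times the fraction of disagreeing signs. The estimate of $\sum_iA(p_i,q_i)$ is the product of the two reported norms and $\cos\hat\vartheta$, clipped to $[0,1]$.

The cost is $2d+O(\ln B)\le B$ bits for large $B$. For bounded $B$, a constant output suffices.

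Now put $\eta=S/(NK)\lesssim1$, $z_i=(\sqrt{p_i},\sqrt{q_i})$ and

$$\mathcal Wg(z)=\iint w(s)w(s')\,g\Big(z+\Big(\frac s{\sqrt{mK}},\frac{s'}{\sqrt{nK}}\Big)\Big)\,ds\,ds' .$$

**Lemma 9.** *For $L$-admissible $A$ and $B\le S$, this protocol has mean squared error at most a constant depending on $L$ times*

$$\Big(\sum_i|\mathcal Wg(z_i)-g(z_i)|\Big)^2+\eta^2+\frac1B .$$

Let $h=(NK)^{-1/2}$. Admissibility gives $|\mathcal Wg(z)-g(z)|\lesssim h|z|+h^2$. By Cauchy–Schwarz, the sum in Lemma 9 is $O(\sqrt\eta)$. This proves the upper bounds for $H^2$ and TV.

For LC and JS it suffices to show that $|\mathcal Wg-g|\lesssim h^2$, since $Sh^2=\eta$. Note that $\mathcal W$ reproduces polynomials. For LC, the function $g$ is homogeneous of degree two and smooth away from the origin. Its gradient is therefore Lipschitz, and Taylor's formula gives the claim.

For JS, $g$ is a linear combination of the functions $\rho^2\ln\rho^2$ with $\rho^2\in\{x^2,\,y^2,\,x^2+y^2\}$. Write

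$$\rho^2\ln\rho^2=\rho^2\ln h^2+\rho^2\ln(1+\rho^2/h^2)-\rho^2\ln(1+h^2/\rho^2).$$

The first term is a polynomial. The second has third derivatives $O(1/h)$, by scaling. The third is at most $h^2$ in absolute value. So $\mathcal W$ changes each term by $O(h^2)$.

Finally, consider any bounded $f$-divergence and fix $\epsilon>0$. The concave function $s\mapsto A(s,1-s)$ vanishes at $0$ and $1$. It is within $\epsilon$ of a piecewise linear interpolant, which is a nonnegative combination of tent functions. By homogeneity,

$$0\le A(p,q)-A_\epsilon(p,q)\le\epsilon(p+q),\qquad A_\epsilon(p,q)=\sum_jc_j\big((1-s_j)p\wedge s_jq\big),$$

for finitely many $c_j\ge0$ and $s_j\in(0,1)$. A direct sum of indicator features shows that $A_\epsilon$ is admissible. Therefore $R_B\le8\epsilon^2+C_{f,\epsilon}(\eta+1/B)$, which proves sufficiency in Theorem 3.

### B. Proof of lower bounds

Apply Lemma 4 with $k=1$. Let $P$ be uniform on $\{(j,x_j)\}_{j\le t}$ and $Q$ uniform on $\{(j,y_j)\}_{j\le t}$. Then $D_f=\alpha$, and the alphabet has $2C_0B$ symbols. With $c_0=1/(2C_0)$, we obtain for all sample sizes

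$$R_B(D_f;\mathcal M_S^2)\gtrsim1/B. \tag{5}$$

By exchanging the parties and the arguments of $A$, we may assume that $N=n$. Use Lemma 7 with $a=0$, and define $P$ by (4) with any $p_*\le1/S$. By monotonicity and homogeneity, $A(p,\sigma q)$ lies between $A(p,q)$ and $\sigma A(p,q)$. Hence

$$\Big|\sum_iA(p_i,\tilde q_i)-\sum_iA(p_i,q_i)\Big|\le|\sigma-1| .$$

Comparing expectations under $\mathbb P_\pm$ as in Section IV-B gives

$$S\Big|\int A\big(p_*,\tau(\theta+t)^2\big)\psi(t)\,dt\Big|\lesssim\sqrt{R_B}+\frac1{\sqrt S}+\frac1B+e^{-n/4}\lesssim\sqrt{R_B}. \tag{6}$$

The last step uses (5) and $n\gtrsim S/\ln S$, which follows from the hypothesis of Lemma 7.

In the following cases we first increase $n$, if necessary, until $S\tau$ is below a small constant. In the first two, $\psi$ is chosen by Lemma 8 so that $\int|t|\psi(t)\,dt\ne0$.

*1) Hellinger.* Take $\theta=0$ and $p_*=1/S$. The left side of (6) equals $\sqrt{S\tau}\,\big|\int|t|\psi(t)\,dt\big|$.

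*2) Total variation.* Take $\theta^2=1/(4C_\psi S\tau)$ and $p_*=\tau\theta^2$. Then

$$\big|A(p_*,\tau(\theta+t)^2)-\tau\theta^2-\tau\theta(t-|t|)\big|\le\tau t^2 .$$

Since $\theta$ is large, the left side of (6) is $\gtrsim S\tau\theta\asymp\sqrt{S\tau}$.

*3) Any bounded $f$-divergence.* The function $F(t)=A(1,t^2)$ is even, nonconstant and $o(t^2)$ at infinity, so it is not a polynomial. Take $\psi$ and $s$ from Lemma 8, with $\theta=0$ and $p_*=\tau s^2$. The left side of (6) equals $S\tau s^2\big|\int F(t/s)\psi(t)\,dt\big|$. Thus

$$R_B\ge c_f\Big(1\wedge\frac S{N\ln B}\Big)^2 .$$

Since $S\tau\asymp S/(N\ln B)$, these bounds and (5) complete the proofs of Theorems 2 and 3.

## VI. CONCLUSIONS AND FUTURE WORK

For the part of a divergence that couples the two distributions, the enlargement factor is the logarithm of the number of bits exchanged. Interaction improves the risk by at most a constant factor. A part that depends on one distribution alone, such as the entropy term of the KL divergence, keeps the full factor $\ln S$.

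Our KL protocol uses the values of $S$ and $u$, and it searches an exponentially large set. An adaptive and computationally efficient version would be useful. We have not treated the $\chi^2$-divergence, or the behavior of the last term of (1) when $B$ is nearly linear in $S$ or larger.

## APPENDIX A: AUXILIARY LEMMAS

**Lemma 10** ([5]; see also [4]). *For $m\gtrsim S/\ln S$, there is an estimator $\hat H$ based on $m$ samples with*

$$\sup_{P\in\mathcal M_S}\mathbb E(\hat H-H(P))^2\lesssim\Big(\frac S{m\ln S}\Big)^2+\frac{(\ln S)^2}m .$$

**Lemma 11** ([1, Thm. 1], [2, Prop. 3]). *Let $m\gtrsim S/\ln S$, $n\gtrsim Su/\ln S$, $u\ge(\ln S)^2$ and $\ln S\gtrsim\ln(m\vee n)$. Every estimator of $D(P\|Q)$ has maximum risk $\gtrsim(S/(m\ln S))^2$ over $\mathcal U_{S,u}$.*

**Lemma 12** (Gap-Hamming [22]). *There is an integer $C_1\ge4$ such that, for every $B\ge1$, no public-coin $B$-bit protocol finds the sign of $\langle x,y\rangle$ with probability at least $2/3$ for all $x,y\in\{\pm1\}^{C_1B}$ with $|\langle x,y\rangle|\ge2\sqrt{C_1B}$.*

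## APPENDIX B: PROOF OF MAIN LEMMAS

### A. Proof of Lemma 1

The function $\hat\kappa$ is real, even and smooth, with $\hat\kappa(0)=1$ and support in $[-\sqrt K,\sqrt K]$. Fourier inversion gives

$$(1+s^6)|\kappa(s)|\lesssim\|\hat\kappa\|_1+\|\hat\kappa^{(6)}\|_1\lesssim K^{7/2}e^{K/2}\lesssim e^K\lesssim B^{1/10},$$

which bounds $\Lambda$. The convolution of $\kappa$ with the standard Gaussian density has Fourier transform $\hat w(\omega/\sqrt K)$. The identity then follows from Fubini's theorem. ∎

### B. Proof of Lemma 2

Drop the index $i$. We use the elementary inequality

$$\frac1{1+(y+s)^2}\le\frac{2(1+s^2)}{1+y^2}. \tag{7}$$

Let $F_K(y)=\ln(y^2+1/K)$, so that $|F_K''(y)|\le2K/(1+y^2)$. By Taylor's formula and (7),

$$|F_K(y+s)-F_K(y)-sF_K'(y)|\le\frac{2Ks^2(1+s^2)}{1+y^2}. \tag{8}$$

With $y^2=nKq$, Lemma 1 gives

$$\mathbb E\ell-\ln q=\int w(s)F_1(y+s)\,ds-\ln y^2 .$$

This is $O(y^{-2})$, by (8) for $F_1$ and the bound $0\le F_1(y)-\ln y^2\le y^{-2}$.

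By (7), $\mathbb E(1+Z^2)^{-1}\le4/(nq)$, which is the second claim. The Gaussian Poincaré inequality gives $\mathrm{Var}(F_1(Z))\le4\mathbb E(1+Z^2)^{-1}$, which proves the third.

Finally, $\Delta=(\kappa*F_K)(Z)-F_1(Z)$ and $0\le F_1(y)-F_K(y)\le K/(1+y^2)$. So (8) gives $|\Delta|\lesssim K\Lambda/(1+Z^2)$, and the last claim follows. ∎

### C. Proof of Lemma 3

All sums are over indices with $p_i>0$. Let $V=\hat p_{I_1}/\bar q_{I_1}$. By independence and Lemma 2,

$$\mathbb EV\lesssim\sum_i\frac{p_i^2+p_i/m}{q_i}\le u+\frac{Su}m\lesssim u^2,\qquad \mathbb EV^{-1}\le\mathbb E\sum_i\bar q_i\le2 .$$

Hence $\mathbb P(|\ln V|>s)\lesssim u^2e^{-s}$, and $\mathbb E(\ln V)^2\lesssim(\ln u)^2$. In particular $|\mathbb EG|\lesssim\ln u$.

Changing one sample changes $H(\hat P)$ by $O((\ln m)/m)$. The Efron–Stein inequality gives

$$\mathrm{Var}(H(\hat P))\lesssim(\ln m)^2/m\lesssim(\ln S)^3/S\lesssim1/B .$$

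If each $\zeta_i$ is a function of $Z_i$, then conditioning on Bob's data gives

$$\mathrm{Var}\Big(\sum_i\hat p_i\zeta_i\Big)\le\frac1m\sum_ip_i\mathbb E\zeta_i^2+\sum_ip_i^2\mathrm{Var}(\zeta_i). \tag{9}$$

Given the data, $G$ has mean $-H(\hat P)-\sum_i\hat p_i\ln\bar q_i$. Its expected conditional variance is at most $\mathbb E(\ln V)^2/t$. Since $1/m\le\hat p_{I_1}\le1$, we also have

$$\sum_ip_i\mathbb E(\ln\bar q_i)^2=\mathbb E(\ln\bar q_{I_1})^2\le2\mathbb E(\ln V)^2+2(\ln m)^2\lesssim(\ln S)^2 .$$

By (9), Lemma 2 and $u/n\lesssim(\ln S)/S$,

$$\mathrm{Var}(G)\lesssim\frac{(\ln u)^2}t+\frac{(\ln S)^2}m+\frac un\lesssim\frac{(\ln u)^2}t .$$

The same decomposition for $J$, with $t\lesssim m\wedge S$, yields

$$\mathrm{Var}(J)\lesssim K^2\Lambda^2\Big[\Big(\frac1t+\frac1m\Big)\frac{Su}n+\frac un\Big]\lesssim\frac{K^3\Lambda^2\eta}t\le\eta^2+\frac{K^6\Lambda^4}{t^2}.$$

It remains to note that $K^6\Lambda^4\lesssim B$ and $t\asymp B/\ln u$. ∎

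### D. Proof of Lemma 4

Given an instance of Lemma 12, publicly sample $tk$ coordinates with replacement and split them into $t$ blocks of length $k$. The coordinatewise products are i.i.d. signs with mean $\varrho$, where $|\varrho|\ge2/\sqrt{C_1B}$.

The probability that a block has positive inner product equals $1/2$ at $\varrho=0$. Its derivative in $\varrho$ is

$$k2^{-k}\binom{k-1}{(k-1)/2}(1-\varrho^2)^{(k-1)/2}.$$

This is nonnegative everywhere, and it is $\gtrsim\sqrt k$ for $|\varrho|\le k^{-1/2}$. Since $2/\sqrt{C_1B}\le k^{-1/2}$, the number $1/2-\mathbb E\alpha$ has the sign of $\varrho$ and modulus at least $c\sqrt{k/B}$, for a universal $c>0$. Also $\mathrm{Var}(\alpha)\le k/(4C_0B)$.

Take $C_0\ge3/c^2$. A protocol with mean squared error at most $c^2k/(12B)$ would satisfy $\mathbb E(\hat\alpha-\mathbb E\alpha)^2\le c^2k/(3B)$. The sign of $1/2-\hat\alpha$ would then be correct with probability at least $2/3$, contradicting Lemma 12. ∎

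### E. Proof of Lemma 5

Let $\rho$ be the probability density proportional to $(1+|t|)^{-6}$, and let $\nu_0$ be the image of $\rho(t)\,dt$ under $t\mapsto\lambda(t)+M/16$. The positive and negative parts $\psi^\pm$ of $\psi$ each have mass $1/2$. With $\epsilon=\frac12e^{-M/16}$, define

$$\nu_\pm=\lambda_\#(\psi^\pm dt)+\epsilon\nu_0+(\tfrac12-\epsilon)\delta_{a/M},$$

where $\lambda_\#$ denotes the image measure. Part 1 is immediate. Part 2 holds because $|\psi|$ and $\rho$ have finite fourth moments and $\epsilon M^2\lesssim M^{-2}$.

For part 3, write $\psi=2\,\mathrm{Re}\,\Psi$ on the real line, where

$$\Psi(z)=\frac1{2\pi}\int_1^\infty\hat\psi(\omega)e^{i\omega z}\,d\omega$$

is entire. Integrating by parts six times gives $|\Psi(t+iy)|\le C'e^{-y}\rho(t)$ for $y\ge0$, with $C'$ depending only on $\psi$.

Let $\pi_x(\lambda)=e^{-\lambda}\lambda^x/x!$. We have

$$|\lambda(t+iy)|\le\lambda(t)+y^2/M,\qquad\mathrm{Re}\,\lambda(t+iy)=\lambda(t)-y^2/M .$$

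Consequently,

$$|\pi_x(\lambda(t+iy))|\le e^{2y^2/M}\,\pi_x\big(\lambda(t)+y^2/M\big).$$

By part 1,

$$\mu_+(x)-\mu_-(x)=2\,\mathrm{Re}\int\pi_x(\lambda(t))\Psi(t)\,dt .$$

The preceding bounds allow us to shift the contour to height $y=M/4$. This gives

$$|\mu_+(x)-\mu_-(x)|\le2C'e^{-M/8}\int\pi_x\,d\nu_0 .$$

Both priors contain the component $\epsilon\nu_0$, so $\mu_+(x)+\mu_-(x)\ge e^{-M/16}\int\pi_x\,d\nu_0$. Part 3 follows. ∎

### F. Proof of Lemma 6

We may assume that $0<\delta\le1/4$ and, by fixing all randomness, that the protocol is deterministic. Let $\mu=(\mu_++\mu_-)/2$, and define $r=(\mu_+-\mu_-)/(2\delta\mu)$ on the support of $\mu$. Then $|r|\le1$ and $\mathbb E_\mu r=0$.

For $z\in[-1,1]$, give each pair the law $\frac12\mu(y)(1+z\xi r(y))$, and let $\Phi(z)\in[0,1]$ be the expected output. The two hypotheses correspond to $z=\pm\delta$.

The protocol partitions its inputs into at most $2^B$ rectangles $U\times V$, with constant output on each. The probability of such a rectangle is

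$$\sum_Jz^{|J|}\ \mathbb E\Big[\mathbb 1_U(\xi)\prod_{i\in J}\xi_i\Big]\ \mathbb E_\mu\Big[\mathbb 1_V(Y)\prod_{i\in J}r(Y_i)\Big],$$

where $J$ ranges over sets of coordinates. Both families of products are orthogonal, with norms at most one. By the inequalities of Cauchy–Schwarz and Bessel, the coefficients have absolute sum at most one. Hence $\Phi(z)=\sum_kc_kz^k$ with $\sum_k|c_k|\le2^B$.

The truncation of $\Phi$ at degree $B$ is therefore bounded by $2$ on $[-\frac12,\frac12]$. By Bernstein's inequality, its derivative has modulus at most $5B$ on $[-\frac14,\frac14]$. On the latter interval, the derivative of the remainder has modulus at most $2^B\max_{k>B}k4^{1-k}\le1$. Thus $|\Phi(\delta)-\Phi(-\delta)|\le12B\delta$. ∎

### G. Proof of Lemma 7

Use Lemma 5 with $M=32\ln B$, so that $\tau=1/(4nM)$. Under hypothesis $h$, draw $\lambda_i\sim\nu_{h\xi_i}$ independently given $\xi$. Set

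$$\tilde q_i=\frac{\lambda_i}{4n}\quad(i<S),\qquad\tilde q_S=1-\mathbb E\sum_{i<S}\tilde q_i .$$

Under either hypothesis, the $\lambda_i$ are i.i.d. with law $(\nu_++\nu_-)/2$, and $\mathbb E\tilde q_i^2\le(2S)^{-2}$ for $i<S$. This gives part 1. Part 2 follows from part 1 of Lemma 5.

For part 3, give Alice $\xi$, and give Bob independent counts $Y_i\sim\mathsf{Poi}(\lambda_i)$ for $i<S$. This is the setting of Lemma 6 with $\delta=C_\psi B^{-2}$.

Alice can generate her samples from $P$ herself. Bob draws $Y_S\sim\mathsf{Poi}(4n\tilde q_S)$, arranges the symbols counted by $Y$ in random order, and keeps the first $n$. Given $\tilde Q$, their total number is Poisson with mean $4n\sigma\ge2n$. It is less than $n$ with probability at most $e^{-n/4}$, in which case he uses default data. Otherwise he has exactly $n$ i.i.d. samples from $Q$. The simulation needs no communication, so Lemma 6 gives the claim. ∎

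### H. Proof of Lemma 8

A tempered distribution whose Fourier transform is supported in $\{0\}$ is a polynomial. Hence $\int F\psi_0\neq0$ for some Schwartz function $\psi_0$ whose Fourier transform has compact support avoiding $0$. Passing to the real or imaginary part, we may take $\psi_0$ real. For small $s$, a multiple of $\psi_0(t/s)$ is band-pass and has the required property. ∎

### I. Proof of Lemma 9

Constants here may depend on $L$. By Lemma 1 and independence, $\mathbb E\langle a_i,b_i\rangle=\mathcal Wg(z_i)$. Moreover,

$$\langle a_i,b_i\rangle=\iint\kappa(s)\kappa(s')\,g\Big(z_i+\Big(\frac{\varepsilon_i'+s}{\sqrt m},\frac{\varepsilon_i+s'}{\sqrt n}\Big)\Big)\,ds\,ds',$$

where $\varepsilon_i'$ is Alice's Gaussian noise. By the second admissibility condition and Minkowski's inequality, the $L^2$ distance of this variable from $g(z_i)$ is $O(\Lambda^2(|z_i|/\sqrt N+1/N))$. Summing over the independent symbols gives

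$$\mathrm{Var}\langle\mathbf a,\mathbf b\rangle\lesssim\Lambda^4\Big(\frac1N+\frac S{N^2}\Big)\lesssim\frac{\Lambda^4K^2\eta}B. \tag{10}$$

The first condition similarly gives

$$\mathbb E\|b_i-\phi_2(\sqrt{q_i})\|^2\lesssim\Lambda^2\big(\sqrt{q_i/n}+1/n\big).$$

Hence $\mathbb E\|\mathbf b\|^2\lesssim1+\Lambda^2K\sqrt\eta\lesssim B$, and the same holds for $\mathbf a$. By Markov's inequality, a norm is truncated with probability $O(1/B)$. Rounding the norms contributes at most $\mathbb E(\|\mathbf a\|+\|\mathbf b\|)^2/B^2\lesssim1/B$ to the squared error.

Let $\vartheta$ be the angle between $\mathbf a$ and $\mathbf b$. Given these vectors, the pairs of signs disagree independently with probability $\vartheta/\pi$. So the conditional mean of $(\cos\hat\vartheta-\cos\vartheta)^2$ is $O(1/B)$. The sketch therefore contributes a constant times

$$\frac{\mathbb E\|\mathbf a\|^2\,\mathbb E\|\mathbf b\|^2}B\lesssim\frac{1+\Lambda^4K^2\eta}B. \tag{11}$$

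Finally, since $\Lambda^8\lesssim B^{4/5}$,

$$\frac{\Lambda^4K^2\eta}B\le\eta^2+\frac{\Lambda^8K^4}{B^2}\lesssim\eta^2+\frac1B .$$

Adding the squared bias to (10) and (11) completes the proof. ∎
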